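# Discovering which variables overlapping datasets share

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that integrate causal structures from overlapping datasets must be told which variables the datasets share. We ask when conditional independence alone proves that two differently named variables are the same. For two datasets with one unmatched variable each, we give a sound and complete polynomial-time test that allows arbitrary latent confounding. Identity is forced exactly when the two learned structures agree and a certain graph on the variable and its children has an odd cycle. With many unmatched variables, there is a unique minimal set of known matches that bounds the number of possible interpretations, and it can be found in polynomial time. Deciding whether the interpretation is unique is coNP-complete. Nevertheless, for a dense random DAG of any size, $O(\log(1/\varepsilon))$ known matches certify all the others with probability at least $1-\varepsilon$.

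## 1 Introduction

Studies of one population often record the same quantity under different names and codings. They also record different quantities that are easy to confuse. The ION algorithm of Tillman, Danks and Glymour [1] and its successors [2][3][4] search for the causal structures consistent with several datasets, and they assume that these questions of identity have already been settled. We ask whether the independence information they use can settle them.

Suppose one study finds that $a$ screens off the dependence between $x$ and $y$, and another finds the same for $b$. Then $a$ and $b$ may be successive links in a chain, as in a standard example of integration [4][5]. Now suppose that each of $a$ and $b$ screens off every pair among three dependent variables $x,y,z$. If the causal structure is a tree, both must be the node where the three connecting paths meet, a fact familiar from latent tree reconstruction [6]. Our results show that two such star-shaped structures force $a=b$ in any DAG. A sound integration algorithm that treats $a$ and $b$ as distinct therefore returns nothing. In [1], conflicting inputs are attributed to statistical errors or to differences between populations. Here neither is present, and the conflict reveals a synonym.

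Several lines of work are related. Schema matching aligns columns with similar dependence patterns [7], but does not certify that they are identical. Shared latent variables can be recovered in linear non-Gaussian models [8]. A latent mediator is unique when it is a function of each variable it mediates [9], which requires deterministic relations. The results closest in form to ours are the odd-cycle conditions for identifying the parameters of Gaussian models with one latent factor [10][11][12]. Those concern the parameters of a given model. Our question is whether any causal structure at all can contain two nodes with a given independence role. We know of no earlier general criterion for this.

Section 2 gives terminology and the published facts we use. Section 3 presents the test for one unmatched variable. Section 4 treats many unmatched variables, and section 5 concludes.

## 2 Formal preliminaries

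A *mixed graph* has directed and bidirected edges and no directed cycle. A pair of nodes may carry both kinds of edge. The ends of a bidirected edge are *spouses*, and the edge stands for a latent common parent. We write $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{An}$ for parents, children and ancestors, and count each node as its own ancestor. A *confounded clique* is a set of pairwise spouses, possibly empty or a singleton.

A walk between $x,y\notin Z$ is *active* given $Z$ if each occurrence of a collider on it is in $Z$ and each occurrence of a noncollider is outside $Z$. All its nodes are then ancestors of $Z\cup\{x,y\}$. If there is no active walk, we write $x\perp y\mid Z$. This is the usual separation relation. The set of these statements is the graph's *model*, and graphs with the same model are *equivalent*. A pair is *separable* if some $Z$ separates it.

The *projection* onto a set $O$ has $x\to y$ if there is a directed path from $x$ to $y$ with interior outside $O$. It has $x\leftrightarrow y$ if there is a collider-free path with interior outside $O$ and arrowheads at both ends. Projection preserves ancestry and separation within $O$ [13].

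For $c\in\mathrm{An}(X)$, the *district of $c$ over $X$* is the set $D$ of nodes reachable from $c$ by bidirected paths within $\mathrm{An}(X)$. Its *family* is $\mathrm{fam}_X(c)=D\cup\mathrm{pa}(D)$. Districts and families grow with $X$. Superscripts indicate the graph. Richardson's criterion [14] can be stated as follows.

**(F1)** Let $X=Z\cup\{x,y\}$. Join two nodes of $\mathrm{An}(X)$ when they share a family over $X$. Then $x\perp y\mid Z$ if and only if $Z$ separates $x$ from $y$ in this undirected graph.

Thus $x\perp y\mid Z$ implies that $x,y$ share no family over $X$, and that $x\perp y\mid \mathrm{An}(X)\setminus\{x,y\}$. A pair $x,y$ is separable exactly when it shares no family over $\{x,y\}$.

The *maximal ancestral graph* (MAG) of $H$ joins the inseparable pairs. An edge is directed from ancestor to descendant, and is bidirected if neither end is an ancestor of the other. The MAG has the same model and ancestry as $H$ [15]. Equivalent MAGs have the same adjacencies and unshielded colliders, and their equivalence can be tested in polynomial time [16]. A *partial ancestral graph* (PAG) records the edge marks common to an equivalence class.

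**(F2)** If an edge between $x$ and $y$ in the MAG of $H$ has an arrowhead at $y$, then $x\in\mathrm{fam}^H_{\{x,y\}}(y)$. If it is bidirected, then $x,y$ lie in one district of $H$ over $\{x,y\}$.

Indeed, $x$ and $y$ share a family over $\{x,y\}$. An end with an arrowhead has no child in $\mathrm{An}(\{x,y\})$, so it belongs to the district itself. It follows that each node's family in the MAG is contained in its family in $H$.

Call a MAG *lean* if its bidirected edges occur in every equivalent MAG. These are the loyal equivalent graphs of Zhang and Spirtes.

**(F3)** Every MAG has an equivalent lean MAG containing all its directed edges [17, Proposition 2]. Two equivalent lean MAGs are connected by a sequence of equivalent MAGs, each step reversing an edge $x\to y$ whose ends have the same spouses and satisfy $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$ [17, Lemma 2 and proof of Theorem 2]. A lean MAG is obtained from a PAG by changing each $\circ\!\!\to$ to $\to$ and orienting the $\circ\!\!-\!\!\circ$ edges acyclically without unshielded colliders [18, Theorem 2].

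Fix a model $I$ on a set $V$ of $n$ labels. A set is *closed* if it contains its ancestors in every graph with model $I$. The least closed superset $\mathrm{cl}(X)$ is obtained by repeatedly taking ancestors in such graphs. Iterating (F1) gives:

**(F4)** If $x,y$ are separable, then $x\perp y\mid\mathrm{cl}(\{x,y\})\setminus\{x,y\}$.

A *reading* of $I$ in a mixed graph $G$ is an injection $\varphi$ from $V$ to the nodes of $G$ such that the projection onto $\varphi(V)$, relabeled by $V$, has model $I$. We call this projection $H_\varphi$. A reading says which node each column of a dataset measures. One-to-one recodings of a variable count as the same node. We assume that all datasets are faithful marginals of one causal structure, without selection bias.

A set $S\subseteq V$ *anchors* $I$ if, in every $G$, any two readings that agree on $S$ are equal. A variable $v$ is *determined* if $V\setminus\{v\}$ anchors $I$.

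## 3 Synonym detection algorithm

Distinct nodes $c,c'$ of a mixed graph *conflict* if there is a separable pair $x,y$, called a *witness*, such that
$$c,c'\in\mathrm{An}(\{x,y\}),\qquad x\in\mathrm{fam}_{\{x,y\}}(c),\qquad y\in\mathrm{fam}_{\{x,y\}}(c').$$
In words, a latent common cause of $c$ and $c'$ would make $x,y$ inseparable. The *conflict graph* of $v$ has node set $C_v=\{v\}\cup\mathrm{ch}(v)$ and joins the pairs that conflict.

---

**Input**: PAGs over $S\cup\{a\}$ and $S\cup\{b\}$
**Output**: *same*, *distinct* or *undetermined*

1. Rename both $a$ and $b$ as $v$.
2. **If** the PAGs differ, **return** *distinct*.
3. Construct a lean MAG $M$ from the common PAG.
4. Construct the conflict graph $\Gamma$ of $v$ in $M$.
5. **If** $\Gamma$ has an odd cycle, **return** *same*. **Otherwise return** *undetermined*.

**Algorithm 1**: Synonym detection

---

Line 2 is correct because a node has only one set of separation relations with $S$. Line 4 takes $O(n^2)$ time per pair $x,y$, and the total time is $O(n^4)$.

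The true graph may be oriented differently from $M$ and contain much more confounding. The next lemma controls this difference.

**Lemma 3.1** (comparison). Let $M$ be lean and let $H$ be an equivalent mixed graph.

1. If $x\leftrightarrow y$ is in $M$, then in $H$ the nodes $x,y$ lie in one district over $\{x,y\}$, and neither is an ancestor of the other.
2. If $A$ is closed and $d\in A$ has an $M$-spouse in $A$, then $\mathrm{fam}^M_A(d)\subseteq\mathrm{fam}^H_A(d)$.
3. For every $c$ there is a node $h(c)\in\mathrm{cl}(\{c\})$, with the same $M$-spouses as $c$, such that $\mathrm{fam}^M_A(c)\subseteq\mathrm{fam}^H_A(h(c))$ for every closed $A\ni c$.

*Proof.* Let $M'$ be the MAG of $H$. Part 1 follows from leanness and (F2). Let $L$ be an equivalent lean MAG containing the directed edges of $M'$. Every arrowhead of $L$ occurs in $M'$. Hence $\mathrm{fam}^L_A\subseteq\mathrm{fam}^{M'}_A\subseteq\mathrm{fam}^H_A$ at every node of a closed set $A$.

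It remains to follow the reversals from $M$ to $L$ given by (F3). Reversing $x\to y$ changes no spouses, and a closed set $A$ contains both of $x,y$ or neither. If it contains neither, no family over $A$ changes. If it contains both and a spouse of theirs, they lie in one district, and again no family changes. Otherwise $x$ and $y$ are singleton districts. They exchange the families $\mathrm{pa}(x)\cup\{x\}$ and $\mathrm{pa}(x)\cup\{x,y\}$, and the other families are unchanged. This proves part 2.

Whenever $x,y\in A$, both of their old families are contained in the new family of $x$. For part 3, place a marker on $c$ and move it from $y$ to $x$ whenever an edge $x\to y$ into the marked node is reversed. Its final position is $h(c)$. □

The algorithm is *sound*: an answer of *same* is correct whatever latent variables there are.

**Theorem 3.2** (soundness). If the conflict graph of $v$ in a lean MAG $M$ has an odd cycle, then $v$ is determined.

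*Proof.* Suppose two readings agree on $S=V\setminus\{v\}$ and send $v$ to distinct nodes $a,b$. We construct a proper coloring of the conflict graph with the colors $a,b$.

By symmetry, assume that $b$ is not an ancestor of $a$. Let $N$ be the projection onto $S\cup\{a,b\}$. Let $H_a$ and $H_b$ be its projections onto $S\cup\{a\}$ and $S\cup\{b\}$, in each of which the retained node plays the role of $v$. For closed $A\ni v$, put $A^+=(A\setminus\{v\})\cup\{a,b\}$. This set contains its ancestors in $N$, because $A$ does so in both $H_a$ and $H_b$. For $t\in\{a,b\}$, let $R_A(t)$ be the union of the families of $N$ over $A^+$ that contain $t$. It grows with $A$.

*Step 1. Let $h\in A^+\setminus\{b\}$. If $b\in\mathrm{fam}^N_{A^+}(h)$, then $\mathrm{fam}^{H_a}_A(h)\subseteq R_A(b)$. Otherwise $\mathrm{fam}^{H_a}_A(h)=\mathrm{fam}^N_{A^+}(h)$. The same holds with $a,b$ exchanged.*

Work within $A^+$. Let $B$ be the union of the districts whose families contain $b$, so that $R_A(b)=B\cup\mathrm{pa}(B)$. The set $B$ contains $b$, its spouses and its children. Projecting out $b$ deletes the edges at $b$. It adds only edges $p\to k$, $s\leftrightarrow k$ and $k\leftrightarrow k'$, where $p$ is a parent, $s$ a spouse and $k,k'$ children of $b$. Every arrowhead of a deleted or added edge is in $B$, and every new tail is in $\mathrm{pa}(B)$. Both assertions follow.

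*Step 2. Each $c\in C_v$ has a color $t(c)\in\{a,b\}$ such that $\mathrm{fam}^M_A(c)\setminus\{v\}\subseteq R_A(t(c))$ for every closed $A\ni c$.*

Let $A_0=\mathrm{cl}(\{c\})$, which contains $v$. Take $h=h(c)$ from Lemma 3.1 applied to $H_a$. If $b\in\mathrm{fam}^N_{A_0^+}(h)$, the same holds for every larger closed set, and $t(c)=b$ works by step 1.

Otherwise step 1 gives $\mathrm{fam}^M_{A_0}(c)\subseteq\mathrm{fam}^N_{A_0^+}(h)$, with $v$ read as $a$. The left side contains $v$, so the right side contains $a$. We show that $t(c)=a$ works. If $c$ has no $M$-spouse in $A$, its $M$-families over $A$ and $A_0$ are equal, and we are done. So let $d\in A$ be an $M$-spouse of $c$, and hence of $h$. We have $d\neq v$, since $v$ is $c$ or a parent of $c$. By Lemma 3.1,
$$\mathrm{fam}^M_A(c)=\mathrm{fam}^M_A(d)\subseteq\mathrm{fam}^{H_b}_A(d).$$
It suffices to place the last family inside $R_A(a)$.

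If $h\ne v$, then $h$ and $d$ lie in one district of $H_b$ over $A$. Since $a\in\mathrm{fam}^N_{A^+}(h)$, step 1 gives the inclusion.

If $h=v$, then $d\leftrightarrow v$ is in $M$. By Lemma 3.1 for $H_b$, the node $b$ is not an ancestor of $d$. Nor is it an ancestor of $a$, so $N$ and $H_a$ coincide on $\mathrm{An}(\{a,d\})$. By Lemma 3.1 for $H_a$, the nodes $a,d$ lie in one district there. Thus $a\in\mathrm{fam}^N_{A^+}(d)$, and step 1 again gives the inclusion.

*Step 3. The coloring is proper.*

Suppose that $x,y$ witness a conflict between $c,c'\in C_v$ and that $t(c)=t(c')=t$. Let $t'$ be the other color. The families of $c$ and $c'$ both contain $v$, and $x,y$ share no family, so $x,y\ne v$. Put $A=\mathrm{cl}(\{x,y\})$ and $Z=A\setminus\{x,y,v\}$. By (F4), both $Z\cup\{t\}$ and $Z\cup\{t'\}$ separate $x$ from $y$ in $N$. The set $Z$ does not, because $x-v-y$ is a path in the undirected graph of (F1) for $M$.

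A walk between $x$ and $y$ in $N$ that is active given $Z$ must therefore visit $t$. So $t\in\mathrm{An}(Z\cup\{x,y\})$, and $\mathrm{An}(Z\cup\{x,y,t'\})=A^+$. By step 2, $x,y\in R_A(t)$. Hence $x-t-y$ is a path in the undirected graph of (F1) for $N$, and it avoids $Z\cup\{t'\}$. This is a contradiction. □

For the converse we need a transformation that removes children from $v$.

**Lemma 3.3** (rewiring). Let $U\subseteq C_v$ be a confounded clique of $H$ containing $v$. For each $u\in U\setminus\{v\}$, delete $v\to u$ and give $u$ a copy of every edge with an arrowhead at $v$, omitting loops and duplicates. The resulting graph $H'$ is equivalent to $H$.

*Proof.* New directed edges shortcut old directed paths, so $H'$ is acyclic. Consider a statement $x\perp y\mid Z$. If it does not involve $v$, it is unchanged, because $H$ and $H'$ have the same projection onto $V\setminus\{v\}$.

If $v\in Z$, an active walk in $H$ uses no edge out of $v$, so it is active in $H'$. Conversely, a copied edge from $w$ into $u$ can be replaced by the original edge from $w$ into $v$, followed by $v\leftrightarrow u$. This preserves the marks at $w$ and $u$ and makes $v$ a collider.

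If $v=x$, start an active walk in $H$ at its last visit to $v$. If its first edge is a deleted edge $v\to u$, use $v\leftrightarrow u$ instead. Conversely, take an active walk from $v$ in $H'$ and consider its last copied edge, if any. Replace the walk up to and including that edge by $v\leftrightarrow u$ if it arrives at $u$, or by the original edge between $v$ and $w$ if it arrives at $w$. The mark at the arrival node is preserved, so the result is active in $H$. □

The algorithm is also *complete*: when it answers *undetermined*, both possibilities occur. The graph $M$ itself realizes $a=b$, and the next theorem realizes $a\ne b$.

**Theorem 3.4** (completeness). If the conflict graph of $v$ is bipartite in some mixed graph $H$ with model $I$, then $v$ is not determined.

*Proof.* Adding bidirected edges leaves ancestry unchanged and merges districts, whose families are replaced by their union. If no separable pair $x,y$ acquires a common family over $\{x,y\}$, the MAG is unchanged. In particular, a set without conflicts can be made a confounded clique without changing the model.

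Let $U\ni v$ and $K$ be the two color classes. Replace $v$ by $a\to b$. Attach the edges $v\to k$ with $k\in K$ to $b$, and all other edges at $v$ to $a$. Projecting out $b$ gives $H$ with $K$ made a confounded clique. Projecting out $a$ gives $H$ with $U$ made a confounded clique and then rewired as in Lemma 3.3. Both projections have model $I$. □

Thus Algorithm 1 extracts everything that the two PAGs imply about the identity of $a$ and $b$, and its answer does not depend on the choice at line 3. If the datasets have further unmatched variables, we can marginalize them out, and the answers *same* and *distinct* remain valid.

The criterion is especially simple when the PAG represents a DAG. Latent variables are still allowed in the true structure.

**Corollary 3.5** (DAG models). In the model of a DAG, $v$ is determined if and only if it belongs to three sets of the form $\{c\}\cup\mathrm{pa}(c)$, none of which contains another.

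*Proof.* A DAG is lean, and these sets are its families. Nodes with nested families do not conflict. Suppose the families of $c,c'$ are not nested, where $c'$ is not an ancestor of $c$. Choose $x$ in the family of $c$ but not that of $c'$, taking $x=c$ if possible. Then $x,c'$ are nonadjacent and $c\in\mathrm{An}(\{x,c'\})$, so they witness a conflict. The conflict graph is therefore bipartite exactly when the families containing $v$ split into two chains under inclusion. By Dilworth's theorem, this fails exactly when three of them are pairwise incomparable. □

In general, no test that examines a bounded number of shared variables at a time is complete. Take odd $k\ge5$ and edges $v\to c_1,\dots,v\to c_k$. Add $c_i\leftrightarrow c_j$ unless $i,j$ are consecutive modulo $k$. This MAG is lean, since each arrowhead of a bidirected edge belongs to an unshielded collider. Its conflicts form a $k$-cycle, so $v$ is determined. If any of the $c_i$ are omitted, the conflicts form a union of paths, and Theorem 3.4 applies.

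## 4 Results for many unmatched variables

Suppose now that two PAGs coincide under a proposed matching of their columns, and that only the matches in $S$ are known to be correct. The whole matching is certified exactly when $S$ anchors the common model $I$. We first characterize when $S$ leaves only boundedly many readings.

Call $v$ *divisible* if its children form a confounded clique in some mixed graph with model $I$. This property can be recognized by solving linear equations modulo 2.

**Theorem 4.1** (divisibility). Let $M$ be a lean MAG with model $I$. Then $v$ is divisible if and only if its conflict graph in $M$ has a proper 2-coloring with the following property. Whenever $x,y$ witness a conflict within $C_v$, any members of $C_v$ in a common district over $\{x,y\}$ have the same color.

*Proof.* Given such a coloring, with classes $U\ni v$ and $K$, make both classes confounded cliques. Consider a separable pair $x,y$. If it witnesses no conflict within $C_v$, it acquires no common family even if all districts meeting $C_v$ merge. If it witnesses one, no district over $\{x,y\}$ meets both classes. The two merged districts then stay distinct, and by properness neither family contains both $x$ and $y$. So the model is unchanged. After rewiring $U$ by Lemma 3.3, the children of $v$ are the confounded clique $K$.

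Conversely, let the children of $v$ be a confounded clique in an equivalent graph $H$. Over a closed set, at most two districts of $H$ have $v$ in their family: the *upper* one containing $v$, and the *lower* one containing its children in that set. For $c\in C_v$, the node $h(c)$ of Lemma 3.1 lies in one of them over $\mathrm{cl}(\{c\})$. Color $c$ accordingly, choosing upper if they coincide. Over every larger closed set, $h(c)$ remains in the district named by its color.

Let $x,y$ witness a conflict between $c,c'\in C_v$, and put $A=\mathrm{cl}(\{x,y\})$. By (F4), $x,y$ share no family of $H$ over $A$. Hence $h(c),h(c')$ lie in different districts. So $c,c'$ have different colors, and the upper and lower districts over $A$ are distinct. Now let distinct $e,e'\in C_v$ share an $M$-district over $\{x,y\}$. Since $h(e),h(e')$ have the same spouses as $e,e'$ respectively, they share an $M$-district over $A$. By Lemma 3.1 they share an $H$-district, so $e,e'$ have the same color. □

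Our remaining arguments look at the causally last place where two readings differ.

**Lemma 4.2** (last disagreement). Let $\varphi\ne\psi$ be readings in $G$, and fix a topological order of $G$. After possibly exchanging the readings, there is a label $v$ with $\varphi(v)\neq\psi(v)$ for which one of the following holds.

1. The children of $v$ in $H_\varphi$ form a confounded clique in $H_\psi$.
2. For some $v'\ne v$ we have $\varphi(v)=\psi(v')$ and $\mathrm{ch}_{H_\varphi}(v)=\mathrm{ch}_{H_\psi}(v')$, and the readings induce different orders on $V$.

*Proof.* Among the images of labels on which the readings differ, let $u$ be last, say $u=\varphi(v)$. After $u$, the readings use the same nodes with the same labels. So a directed path from $u$ has interior outside $\varphi(V)$ exactly when it has interior outside $\psi(V)$.

If $u\notin\psi(V)$, take such paths to two children of $v$. Their portions from the last common node onward give a bidirected edge of $H_\psi$. If $u=\psi(v')$, the same paths define the children of $v$ and of $v'$. Among the labels not placed after $u$, the last is then $v$ for one reading and $v'$ for the other. □

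**Theorem 4.3** (bounded ambiguity). If $S$ contains every divisible variable, then in any graph at most $n!\,4^{\binom n2}$ readings have a given restriction to $S$. If $S$ omits a divisible variable, there is no bound independent of the graph.

*Proof.* There are at most $n!\,4^{\binom n2}$ choices of an induced order and a projection. If two distinct readings made the same choices, Lemma 4.2 would give a divisible variable on which they differ. This proves the first claim.

For the second, let the children of $v\notin S$ be a confounded clique in a graph $H$ with model $I$. Replace $v$ by a chain $v_1\to\dots\to v_{r+1}$. Attach the edges with an arrowhead at $v$ to $v_1$, and the edges out of $v$ to $v_{r+1}$. For every $i\le r$, reading $v$ as $v_i$ gives the projection $H$. □

The divisible variables thus form the unique minimal set that bounds the ambiguity, and Theorem 4.1 finds this set in polynomial time.

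Bounded ambiguity is weaker than uniqueness, even for one variable. Take $c_1\to c_2\leftrightarrow c_3\leftarrow c_4$, add two children $x,y$ of all the $c_i$, and make $v$ a parent of all six nodes. This is a lean MAG whose conflicts within $C_v$ are $c_3-c_1-c_4-c_2$ and $x-y$. So $v$ is not determined. It is not divisible either, because $c_2,c_3$ need different colors and share a district over $\{x,y\}$.

With many unmatched variables, uniqueness is hard to decide. The reduction adapts the idea of encoding satisfiability by restricted graph automorphisms, due to Lubiw [19].

**Theorem 4.4** (hardness). Given a MAG and a set $S$, deciding whether $S$ anchors its model is coNP-complete.

*Proof.* A counterexample can be projected onto the at most $2n$ nodes used by its two readings. It can then be checked by computing two MAGs and testing equivalence.

For hardness, start with a 3-CNF formula in variables $\xi_i$. Add $\neg\zeta$ to each clause, where $\zeta$ is new, and add all clauses $\zeta\vee\neg\xi_i$. The resulting formula $F$ is satisfied by the zero assignment. It has a nonzero solution exactly when the original formula is satisfiable. We may assume that each clause $Q$ has a unique falsifying assignment $f_Q\ne0$ to its variables.

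*Construction.* For each Boolean variable $i$ of $F$, create nodes $x_{i0},x_{i1}$. For each clause $Q$ and assignment $\alpha$ to its variables, create a *block* $q^1_{Q\alpha},\dots,q^4_{Q\alpha}$ and make it a confounded clique. Add $x_{i,\alpha(i)}\to q^1_{Q\alpha}$ for each variable $i$ of $Q$.

The *classes* are the pairs $\{x_{i0},x_{i1}\}$ and, for each fixed $Q$ and $j$, the set $\{q^j_{Q\alpha}\}_\alpha$. Add two parents $s_1,s_2$ of all class members. For each class $L$, add two children $y_L,z_L$ of all its members. Let $S$ consist of these added parents and children, and call the graph $B$. Adding an assignment $\sigma$ to the indices modulo 2 is an automorphism $\pi_\sigma$ of $B$ that fixes $S$.

To *open* a block, add a new parent $w_{Q\alpha}$ of its four nodes and delete its bidirected edges. Obtain $H$ by opening the blocks $0$ and $f_Q$ of every clause, but keep $q^3\leftrightarrow q^4$ in block $f_Q$. Projecting out the new parents recovers $B$. The instance is the MAG of $H$ together with $S$.

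*A nonzero solution gives two readings.* Let $\sigma\ne0$ satisfy $F$. On each clause, either $\sigma$ restricts to zero, or the blocks $0,f_Q,\sigma,f_Q+\sigma$ are distinct. In the latter case, open the last two in the same way as the first two. In the resulting graph, the identity and the index shift by $\sigma$ are distinct readings that agree on $S$.

*Two readings give a nonzero solution.* Let $\varphi\ne\psi$ agree on $S$. We first show that $\varphi(L)=\psi(L)$ for each class $L$.

In any graph equivalent to $H$, (F1) shows that $y_L$ shares a family over $V$ only with members of $L$. For $x\in L$, the unshielded collider $s_1\to x\leftarrow s_2$ and (F2) put $s_1$ in the family of $x$. So $y_L$ is not in that family. It follows that $y_L$ is a singleton district, and that the MAG edge between $x$ and $y_L$ has no arrowhead at $x$. By (F2), $x$ is then a parent of $y_L$. The same holds for $z_L$.

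Suppose $\varphi(L)\neq\psi(L)$. Let $u$ be topologically last in their symmetric difference, say $u\in\varphi(L)$. There are directed paths from $u$ to $y_L$ and $z_L$ with interiors outside $\varphi(V)$. By the choice of $u$ they avoid $\psi(L)$. This contradicts $y_L\perp z_L\mid L$ under $\psi$.

Hence $\varphi^{-1}\psi$ permutes each class and preserves the model of $B$. Two nonadjacent class members in $B$ are separable, since their ancestors span no bidirected edge. So the permutation preserves adjacency among class members. Its action on the pairs $\{x_{i0},x_{i1}\}$ defines an assignment $\sigma$, and adjacency forces it to equal $\pi_\sigma$.

For any open block, the projection onto $\{s_1,s_2,w,q^1,q^2,q^3\}$ is the DAG in which $s_1,s_2,w$ are the parents of each $q^j$. By Corollary 3.5, $w$ is determined in this model. Therefore $\psi(w_{Q\alpha})=\varphi(w_{Q,\alpha+\sigma})$ whenever both blocks are open. If $\sigma=0$, this gives $\varphi=\psi$. If $\sigma$ restricts to $f_Q$, it identifies the two open blocks of $Q$ together with their new parents. But $q^3\perp q^4\mid\{s_1,s_2,w\}$ holds in one of these blocks and fails in the other. So $\sigma$ is a nonzero solution of $F$. □

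Typical dense structures behave much better: the number of known matches needed does not grow with the number of variables.

**Theorem 4.5** (random structures). Fix $0<p<1$. Let $D$ be the DAG on $\{1,\dots,n\}$ containing each edge $i\to j$, $i<j$, independently with probability $p$. There are $\kappa,\gamma>0$, depending only on $p$, such that the first $m$ and last $m$ variables anchor the model of $D$ with probability at least $1-\kappa e^{-\gamma m}$.

*Proof.* Let $S$ be this set of variables. For $v\notin S$, put $\ell(v)=\min(v-1,n-v)\ge m$ and $W_v=\{v+1,\dots,v+\ell(v)\}$. Consider four properties of $D$.

- **(a)** For $j>m$ and $i<j$, the node $j$ has a parent other than $i$ that is not adjacent to $i$.
- **(b)** For nodes $k,c$ with $m<k<c\le 2k$, the node $k$ has a parent not adjacent to $c$.
- **(c)** Every $v\notin S$ has two nonadjacent children in $W_v$.
- **(d)** For $v\notin S$ and $v'\in W_v$, the node $v$ has a child in $W_v\setminus\{v'\}$ not adjacent to $v'$.

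Let $\rho=p(1-p)$. Each value of $\ell(v)$ occurs at most twice. Using disjoint pairs for (c), the probability that some property fails is at most
$$2\sum_{j>m}j(1-\rho)^{j-2}+2\sum_{\ell\ge m}\Big[(1-p\rho)^{\lfloor \ell/2\rfloor}+\ell(1-\rho)^{\ell-1}\Big]\le\kappa e^{-\gamma m}.$$

Assume all four hold, and let $H$ be any mixed graph equivalent to $D$. By (a), every edge of $D$ into a node $j>m$ lies in an unshielded collider. It therefore keeps its arrowhead in the MAG of $H$. Consequently
$$\mathrm{ch}_H(v)\subseteq\mathrm{ch}_D(v)\qquad(v>m).\tag{1}$$
We claim also that
$$\mathrm{ch}_D(v)\cap W_v\subseteq\mathrm{ch}_H(v)\qquad(v\notin S).\tag{2}$$

Let $c$ belong to the left side of (2). By (F2), the $H$-district of $c$ over $\{v,c\}$ contains a node $k$ that is $v$ or an $H$-child of $v$. Suppose $k\ne c$. If $k\neq v$, then $k$ is an $H$-ancestor of $c$. In either case, (1) gives $v\le k<c\le2k$. By (b), $k$ has a $D$-parent $w$ not adjacent to $c$, and by (F2), $w\in\mathrm{fam}^H_{\{w,k\}}(k)$. So $w$ and $c$ share an $H$-family over $X=\{1,\dots,c\}$. But $w\perp c\mid X\setminus\{w,c\}$ in $D$, contradicting (F1). Hence $k=c$, which proves (2).

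Now apply Lemma 4.2 to two distinct readings that agree on $S$. In its first case, (c) and (2) make two nonadjacent nodes of $D$ spouses in an equivalent graph, which is impossible. In its second case, the readings differ at both $v$ and $v'$, so neither is in $S$. The equality of child sets is symmetric, so assume $v<v'$. Some $D$-child of $v$ in $W_v$ is not a $D$-child of $v'$, by (d) if $v'\in W_v$ and by (c) otherwise. By (1) and (2), the two child sets differ. This contradiction shows that $S$ anchors the model. □

## 5 Conclusions

The overlap between datasets is usually treated as given, but part of it can be inferred. For one unmatched variable per dataset, an odd-cycle test decides exactly when identity follows from the PAGs. For many variables, bounded ambiguity is decidable in polynomial time, uniqueness is coNP-complete, and a few known matches suffice in dense random structures. When an integration algorithm finds no consistent structure, it is therefore worth testing for synonyms before discarding any independence judgments.

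These results assume correct input PAGs. Algorithm 1 is asymptotically correct when its inputs come from a consistent discovery procedure, but we have not studied finite samples. A very accurate proxy is a different node from the variable it measures, and telling the two apart may require a great deal of data. A quantitative version of the odd-cycle criterion, and extensions to selection bias and feedback, remain open.
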